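# The cost of a preconditioned trust-region step for strictly convex models

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Preconditioning destroys the shift invariance on which Krylov methods for the Euclidean trust-region subproblem rely. We determine how much it can nevertheless achieve. Let the model Hessian $B$ be positive definite, with known spectral bounds of ratio $\kappa$. Consider deterministic methods, in exact arithmetic and unrestricted dimension, which may use a fixed number $r$ of black-box preconditioners. Each preconditioner reduces the condition number of an adaptively chosen matrix $B+\sigma I$ to at most $\eta\le\kappa$. We find the worst-case number of matrix-vector products and preconditioner solves needed to obtain the fraction $1-\varepsilon$ of the optimal decrease. The upper and lower bounds match up to a factor $O(\log^2(2/\varepsilon))$ for all $\kappa$, $\eta$ and all $\varepsilon$ bounded away from one. For fixed $\varepsilon$ this number is of order $\sqrt\eta\,(\kappa/\eta)^\gamma$ with $\gamma=3/(2(4^{r+1}-1))$. Thus one preconditioner gives the exponent $1/10$ and two give $1/42$. In contrast, $1/4$ is the best possible exponent if the only preconditioner is built for $B$ itself, or for $B$ shifted by a Lanczos approximation of the Lagrange multiplier.

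**Keywords:** Trust-region subproblems, preconditioning, shifted linear systems, Krylov subspaces, oracle complexity, lower bounds.

## 1 Introduction

Most of the work in a large-scale trust-region method goes into the subproblem

$$\text{minimize}\quad Q(d)=\tfrac12 d^TBd+g^Td\quad\text{subject to}\quad \|d\|\le\Delta, \tag{1}$$

where the norm is Euclidean and $0\ne g\in\mathbb R^n$. We study the strictly convex case, scaled so that $\Delta=1$ and $I\preceq B\preceq\kappa I$. We write $D(d)=-2Q(d)$ and denote by $v$ the maximum of $D$ on the unit ball and by $\lambda_*$ the Lagrange multiplier of (1). A vector $d$ is an *$\varepsilon$-step* if $\|d\|\le1$ and $D(d)\ge(1-\varepsilon)v$.

The method of Moré and Sorensen [13] finds $\lambda_*$ by factorizing a sequence of matrices $B+\lambda I$. The method of Steihaug [16] and Toint [17] needs only products with $B$: it follows the conjugate gradient (CG) path to the boundary. The quality of its step is described by the following theorem of Yuan [19].

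**Theorem 1** *Let $B\succ0$. Let $d$ be the point where the unpreconditioned CG path starting at zero leaves the trust region, or the end of this path if it never leaves. Then $D(d)\ge v/2$.*

The Lanczos method of Gould, Lucidi, Roma and Toint [9] solves (1) on the Krylov subspaces $\mathcal K_k=\mathrm{span}\{g,Bg,\dots,B^{k-1}g\}$. It finds an $\varepsilon$-step with $O(\sqrt\kappa\log(2/\varepsilon))$ products. Carmon and Duchi [3] proved sharp bounds of this kind, including lower bounds for all deterministic methods that use only products with $B$. For linear systems, see also [6], [14].

A preconditioner is the usual remedy for a large $\kappa$. If it is used in the Lanczos method, however, it changes the norm in (1). Several methods retain the Euclidean norm and precondition the inner iterations [8], [12]. Al Daas and Gould [1] use one exact factorization and an extended Krylov subspace. The known convergence rate of such subspaces for shifted systems is governed by $\kappa^{1/4}$ [7], [10].

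Our starting point is the shifted Steihaug-Toint method of Lukšan, Matonoha and Vlček [11]. They proved that the multipliers $\lambda_k$ of (1) restricted to $\mathcal K_k$ satisfy

$$0\le\lambda_1\le\lambda_2\le\dots\le\lambda_*. \tag{2}$$

Their method computes $\lambda_k$ by a few unpreconditioned Lanczos steps and then applies preconditioned CG to $B+\lambda_kI$. It is globally convergent under boundedness assumptions, but the closeness of its step to the optimal one is supported only by experiments. This raises two questions. How much can a preliminary Lanczos run reveal about the right matrix to precondition? And what does a nearly optimal step cost when only a few preconditioners can be built?

We use the following model. A method is deterministic, works in exact arithmetic, and knows $g$, $\kappa$, $\varepsilon$ and a number $\eta\in[1,\kappa]$. At most $r$ times it may name a shift $\sigma\ge0$ and obtain access to a symmetric preconditioner $C$ with

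$$C\preceq B+\sigma I\preceq\eta C. \tag{3}$$

The case $\eta=1$ corresponds to an exact factorization. An *operation* is the evaluation of $Bz$, or of $C^{-1}z$ for a preconditioner already obtained. The vectors $z$ and the shifts may depend arbitrarily on earlier results, and all other computations are free. Let $N_r$ be the least number of operations with which some method finds an $\varepsilon$-step for every $n$, $B$, $g$ and every choice of preconditioners satisfying (3).

To state the result, put $K=\kappa/\eta$. For $0<\varepsilon<1$ and $\rho\ge1$ define

$$L(\rho)=U(\rho)=\rho\quad\text{if }\varepsilon\rho<1,\qquad L(\rho)=\varepsilon\rho^2,\quad U(\rho)=\rho^2\quad\text{if }\varepsilon\rho\ge1.$$

For $s\ge1$ let

$$\rho_0=1,\qquad \rho_j=s^2L(\rho_{j-1})\,U(\rho_{j-1}),\quad j\ge1. \tag{4}$$

The function $s\mapsto sL(\rho_r)$ is increasing, unbounded and right-continuous, so we can set

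$$s_r=\min\{s\ge1:\ sL(\rho_r)\ge K\}. \tag{5}$$

In this paper we prove that, for $0<\varepsilon\le\varepsilon_0<1$,

$$c\sqrt{\eta s_r}-1\ \le\ N_r\ \le\ c'\sqrt{\eta s_r}\,\log^2(2/\varepsilon), \tag{6}$$

where $c,c'>0$ depend only on $r$ and $\varepsilon_0$. For one preconditioner,

$$\sqrt{\eta s_1}=\sqrt\eta\,\min\big((K/\varepsilon)^{1/10},\,K^{1/6}\big).$$

This cost is attained by a method with the two-phase design of [11], but with a different shift. The change of shift is necessary: with $\sigma=0$ or $\sigma=\lambda_k$, the best possible cost is $\sqrt\eta\,K^{1/4}$, up to the same logarithmic factor.

Some ingredients are classical. Geometric bisection for the multiplier goes back to Ye [18], and the search for a root under two-sided slope bounds to Chernous'ko [4]. Rational approximation with a few repeated poles is analysed in [2], [7]. Our lower bounds use a resisting oracle [14] and spectral measures with equal moments, as do the matrix-vector bounds in [5], [6]. The new part of that argument is a construction which changes the measure repeatedly, in response to adaptively chosen shifts, while preserving all earlier answers exactly.

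Section 2 describes the method and proves the upper bound. Section 3 proves the lower bounds. Section 4 compares the resulting exponents, and Section 5 contains concluding remarks.

## 2 A shifted method with few preconditioners

The method builds a subspace and solves (1) on it. We prepare its analysis by four lemmas. The first shows that it is enough to approximate one shifted system. The second and third locate the corresponding shift, and the fourth bounds the cost of treating a whole interval of shifts.

For $\lambda\ge0$ let
$$y(\lambda)=-(B+\lambda I)^{-1}g,\qquad f(\lambda)=g^T(B+\lambda I)^{-1}g.$$
The functions $f(\lambda)$ and $\|y(\lambda)\|$ decrease, while $\lambda f(\lambda)$ increases. The identity
$$D(d)=f(\lambda)+\lambda\|d\|^2-\|d-y(\lambda)\|^2_{B+\lambda I}$$
and the optimality conditions for (1) give

$$v=f(\lambda_*)+\lambda_*\le f(\lambda)+\lambda\qquad\text{for all }\lambda\ge0. \tag{7}$$

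For a subspace $V$, let $y_V(\lambda)$ be the projection of $y(\lambda)$ onto $V$ in the $(B+\lambda I)$-norm, and put $f_V(\lambda)=-g^Ty_V(\lambda)$. Both can be computed once $B$ has been applied to a basis of $V$. We have
$$f-f_V=\|y-y_V\|^2_{B+\lambda I},\qquad D(y_V)=f_V+\lambda\|y_V\|^2.$$

Set $\delta=\varepsilon/5$. We say that $V$ *resolves* $\lambda$ if $f_V(\lambda)\ge(1-\delta^3)f(\lambda)$. This property persists when $V$ is enlarged. For $\lambda>0$ it implies

$$f(\lambda)\le2f_V(\lambda),\qquad \|y_V(\lambda)-y(\lambda)\|^2\le\delta^3f(\lambda)/\lambda. \tag{8}$$

The shift we look for is $\bar\lambda=\max(\lambda_*,\delta v)$. Note that $0<\bar\lambda\le v$.

**Lemma 1** *Let $V$ resolve $\lambda>0$. If $1-2\delta\le\|y_V(\lambda)\|\le1+\delta$, or if $\lambda=\bar\lambda$, then $V$ contains an $\varepsilon$-step.*

**Proof.** Since $D$ is concave and $D(0)=0$, the vector $y_V/(1+\delta)$ is an $\varepsilon$-step whenever $\|y_V\|\le1+\delta$ and $D(y_V)\ge(1-4\delta)v$. Under the first assumption, (7) gives
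$$D(y_V)\ge(1-2\delta)^2(f(\lambda)+\lambda)\ge(1-4\delta)v.$$

Now let $\lambda=\bar\lambda$. Then $f(\lambda)\le f(\lambda_*)\le v\le\lambda/\delta$, so $\|y_V-y\|\le\delta$ by (8). If $\bar\lambda=\lambda_*$, then $\|y\|=1$ and the first case applies. Otherwise $\bar\lambda=\delta v$ and $\|y\|\le1$, and (7) gives $D(y_V)\ge f_V\ge(1-\delta^3)(1-\delta)v\ge(1-4\delta)v$. □

**Lemma 2** *Let $p,q>0$. If $V$ resolves $p$, $\bar\lambda<p$ and $u=f_V(p)$, then*
$$\delta u\le\bar\lambda\le3\sqrt{pu}.$$
*If $V$ resolves $q$, $\bar\lambda>q$ and $w=2f_V(q)+q$, then*
$$\min\big(\delta w/5,\ \sqrt{qw/5}\big)\le\bar\lambda\le w.$$

**Proof.** (a) Since $\lambda_*<p$, we have $\bar\lambda\ge\delta v\ge\delta f(p)\ge\delta u$. Put $\tau=\sqrt{pf(p)}\le\sqrt{2pu}$. If $\tau\ge p$, then $\bar\lambda<\tau$. Otherwise $f(\tau)\le pf(p)/\tau=\tau$, and (7) gives $\bar\lambda\le v\le2\tau$.

(b) The upper bound follows from $\bar\lambda\le v\le f(q)+q$. If $\lambda_*>q$, then
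$$f(q)-f(\lambda_*)=(\lambda_*-q)\,g^T(B+qI)^{-1}(B+\lambda_*I)^{-1}g\le\frac{\lambda_*^2}{q}\|y(\lambda_*)\|^2=\frac{\lambda_*^2}{q}.$$
If $\lambda_*\le q$, then $f(q)\le v$. In both cases $f(q)\le\bar\lambda/\delta+\bar\lambda^2/q$. Since $q<\bar\lambda$, we obtain $w\le5\max(\bar\lambda/\delta,\bar\lambda^2/q)$. □

**Lemma 3** *Let $V$ resolve $p$ and $q$, where $0<4p\le q$. Suppose that $V$ contains no $\varepsilon$-step and that $\bar\lambda\notin[p,q]$. Then $\bar\lambda<p$ if and only if*

$$\delta f_V(p)\le p\quad\text{and}\quad\|y_V(p)\|\le1+\delta. \tag{9}$$

**Proof.** If $\bar\lambda<p$, then $\|y(p)\|\le1$ and $\delta f(p)\le\delta v<p$, so (9) follows from (8).

Suppose that (9) holds and $\bar\lambda>q$. Then $f(p)\le2p/\delta$, and so $\delta v\le3p<q$ by (7). Hence $\lambda_*=\bar\lambda>p$ and $\|y(p)\|\ge1$. Now (8) gives $\|y_V(p)\|\ge1-2\delta$. By Lemma 1, $V$ contains an $\varepsilon$-step, a contradiction. □

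**Lemma 4** *(a) Let $b\ge1$. For some $k=O(\sqrt{1+\kappa/b}\,\log(2/\varepsilon))$, the subspace $\mathcal K_k$ resolves every $\lambda\ge0$ with $1+\lambda\ge b$.*

*(b) Let $S\ge1$ and let $C$ satisfy (3). With $O(\sqrt{\eta S}\log^2(2/\varepsilon))$ operations one can construct a subspace, together with the action of $B$ on it, which resolves every $\lambda\ge0$ with*
$$1/S\le(1+\lambda)/(1+\sigma)\le S.$$

**Proof.** (a) The matrices $B$ and $B+\lambda I$ generate the same Krylov subspaces, and the condition number of $B+\lambda I$ is at most $1+\kappa/b$. The standard CG error bound applies.

(b) Cover the values of $1+\lambda$ by intervals $[\tau/2,\tau]$, where $\tau\ge2$ runs through the powers of two between $(1+\sigma)/S$ and $2(1+\sigma)S$. Fix $\tau$ and put $M=B+(\tau-1)I\succeq\tau I$. By (3), the condition number of $M$ preconditioned by $C$ is at most
$$\eta\max\big(\tau/(1+\sigma),\ (1+\sigma)/\tau\big).$$
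The square roots of these bounds form two geometric progressions, so their sum over $\tau$ is $O(\sqrt{\eta S})$.

For $1+\lambda\in[\tau/2,\tau]$ we have
$$y(\lambda)=\sum_{j\ge0}\theta^jz_j^*,\qquad z_j^*=-\tau^jM^{-j-1}g,\qquad\theta=1-\frac{1+\lambda}\tau\in[0,\tfrac12].$$
Use preconditioned CG to compute $z_0\approx-M^{-1}g$ and $z_j\approx\tau M^{-1}z_{j-1}$ for $1\le j<k$, each with relative error at most $\gamma$ in the $M$-norm. The map $\tau M^{-1}$ does not increase this norm. Induction therefore gives $\|z_j-z_j^*\|_M\le((1+\gamma)^{j+1}-1)\|z_0^*\|_M$, and so
$$\Big\|y(\lambda)-\sum_{j<k}\theta^jz_j\Big\|_M\le\Big(\frac{4\gamma}{1-\gamma}+2^{1-k}\Big)\|z_0^*\|_M.$$
Here $B+\lambda I\preceq M$ and $\|z_0^*\|_M^2=f(\tau-1)\le f(\lambda)$. If $\gamma=\delta^2/10$ and $2^{1-k}\le\delta^2/2$, the span of the $z_j$ thus resolves $\lambda$. For each $\tau$ we need $O(\log(2/\varepsilon))$ solves to accuracy $\gamma$, and one further product for each $z_j$. Summation over $\tau$ proves the bound. □

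The method maintains an interval $[\alpha,\beta]$ intended to contain $\max(\bar\lambda,1)$. Lemma 2 suggests two updates, in which the assignments are made from left to right:

$$\alpha:=\max\big(\alpha,\delta f_V(p)\big),\qquad\beta:=\min\Big(p,\max\big(1,3\sqrt{pf_V(p)}\big)\Big), \tag{10}$$

$$\beta:=\min\big(\beta,2f_V(q)+q\big),\qquad\alpha:=\max\Big(q,\min\big(\delta\beta/5,\sqrt{q\beta/5}\big)\Big). \tag{11}$$

**Algorithm 2.1** *The shifted method with $r$ preconditioners.* Let $s=s_r$ and let $\rho_j$ be given by (4).

**Step 1:** Set $\alpha=1$ and $p=L(\rho_r)$. Run the unpreconditioned Lanczos process to obtain the subspace $V=\mathcal K_k$ of Lemma 4(a) with $b=p$. Apply (10).

**Step 2:** For $j=r,r-1,\dots,1$ do the following. Set $p=\alpha L(\rho_{j-1})$ and $q=25s^2p$. Request a preconditioner for $\sigma=5sp$, and add to $V$ the subspace of Lemma 4(b) with $S=10s$. If (9) holds, apply (10). Otherwise apply (11).

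**Step 3:** Return the solution of (1) restricted to $V$.

For $r=1$ the only shift is
$$\sigma=5s\max\big(1,\ \delta\|g\|^2e_1^T(T_k+pI)^{-1}e_1\big),\qquad p=K/s,$$
where $T_k$ is the Lanczos tridiagonal matrix. It is derived from an estimate of the optimal *decrease*, which remains informative even when $\lambda_k=0$.

**Theorem 2** *Let $I\preceq B\preceq\kappa I$, $1\le\eta\le\kappa$ and $0<\varepsilon<1$. Algorithm 2.1 returns an $\varepsilon$-step after $O((r+1)\sqrt{\eta s_r}\log^2(2/\varepsilon))$ operations, with an absolute implied constant.*

**Proof.** By (5), $\kappa/L(\rho_r)\le\eta s$, so the operation count follows from Lemma 4.

Suppose that the final subspace contains no $\varepsilon$-step. By Lemma 1, none of the subspaces constructed resolves $\bar\lambda$. In particular, $1+\bar\lambda<p$ in Step 1. For $r=0$ we have $p=1$, which is already a contradiction. For $r\ge1$, put $\hat\lambda=\max(\bar\lambda,1)$. We show that at the start of pass $j$

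$$1\le\alpha\le\hat\lambda\le\beta\le25\rho_j\alpha. \tag{12}$$

(a) Suppose that (10) is applied when $1\le\alpha\le\hat\lambda$, $p=\alpha L(\rho)$ and $\bar\lambda<p$. By Lemma 2 the new interval contains $\hat\lambda$. Its left end is at least $\max(\alpha,\sqrt{\alpha\delta f_V(p)})$, where $\alpha$ is the old value. Hence the ratio of its ends is at most
$$\min\big(L(\rho),\ 3\sqrt{L(\rho)/\delta}\big).$$
This is at most $\rho$ if $\varepsilon\rho<1$, and at most $3\sqrt5\rho$ otherwise. In particular, Step 1 establishes (12) for $j=r$.

(b) Assume (12) and write $\rho=\rho_{j-1}$. After its extension in pass $j$, the subspace $V$ resolves every $\lambda\ge0$ with $\max(\lambda,1)\in[p,q]$, because then $p\le1+\lambda\le2q$, while $\sigma\le1+\sigma\le2\sigma$. Hence $\hat\lambda\notin[p,q]$, and so $\bar\lambda<p$ or $\bar\lambda>q$. By Lemma 3, the test (9) distinguishes these cases correctly.

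The first case is covered by (a). In the second case, the interval produced by (11) contains $\hat\lambda$ by Lemma 2. From (4) and (12) we have $\beta/q\le U(\rho)$, so the ratio of the new ends is at most
$$\min\Big(U(\rho),\ \max\big(25/\varepsilon,\sqrt{5U(\rho)}\big)\Big).$$
This is at most $\rho$ if $\varepsilon\rho<1$, and at most $25\rho$ otherwise. Thus (12) holds at the start of the next pass.

(c) In pass $j=1$ we have $p=\alpha$ and $q=25\rho_1\alpha\ge\beta$. So $\hat\lambda\in[p,q]$, which contradicts (b). □

## 3 Lower bounds

We now show that no method in our model is substantially faster. Fix $r$, $0<\varepsilon\le\varepsilon_0<1$ and a number $N$ of operations, and put $m=2N+1$. We use matrices $B=x(H)$, where $H\succeq0$ and
$$x(t)=\frac{\kappa(1+t)}{\kappa+t}.$$
For $t>0$,

$$1\le x(t)\le\min(\kappa,1+t),\qquad \frac1{x(t)}\le\frac1t+\frac1\kappa. \tag{13}$$

Moreover,
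$$x(t)+\sigma=(\kappa+\sigma)\frac{t+p_\sigma}{t+\kappa},\qquad p_\sigma=\frac{\kappa(1+\sigma)}{\kappa+\sigma}.$$
If $p=p_\sigma/\eta$ or $p=\eta p_\sigma$, then $(t+p_\sigma)/(t+p)$ varies by a factor of at most $\eta$ on $[0,\infty)$. So for either choice of $p$ the matrix

$$C=\text{const}\cdot(H+pI)(H+\kappa I)^{-1} \tag{14}$$

satisfies (3), with a constant independent of $H$. Every operation then reduces to one solve with $H+\kappa I$ or with $H+pI$.

For a finite list $P$ of positive numbers, let $\mathcal R(P)$ be the space of real rational functions which are bounded at infinity and whose denominators divide $\prod_{p\in P}(t+p)^m$. Two finite, possibly signed, measures on $(0,\infty)$ *agree on $P$* if they give the same integral to each function in $\mathcal R(P)$. We identify densities with the measures they define and write $\langle\nu\rangle_i=\int t^{-i}d\nu$. An interval $[a,b]$ with $0<4a<b$ is *free for $P$* if

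$$\sum_{p\in P}\min\big(\sqrt{p/a},\sqrt{b/p}\big)\le\frac1{4m}. \tag{15}$$

We also use the densities
$$\varphi_a(t)=a^{-1}(t/a)^{3/2}\ \text{ on }(0,2a],\qquad\psi_b(t)=b^{-1}(b/t)^{3/2}\ \text{ on }[b/2,\infty),$$
both extended by zero. Direct integration gives

$$\langle\varphi_a\rangle_i\le3a^{-i},\qquad\langle\psi_b\rangle_i\le3b^{-i},\qquad i=0,1,2. \tag{16}$$

Three lemmas are needed. The first moves mass out of a free interval without changing any integral that the method can observe. The second uses this to narrow the interval. The third produces two indistinguishable problems with different optimal values.

**Lemma 5** *Let $[a,b]$ be free for $P$, let $\nu$ be a finite positive measure on $[2a,b/2]$, and let $i\in\{0,1\}$. There is a signed density $\omega$ which agrees with $\nu$ on $P$ and satisfies*
$$|\omega|\le100\big(a^{1+i}\langle\nu\rangle_{1+i}\,\varphi_a+b^i\langle\nu\rangle_i\,\psi_b\big).$$

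**Proof.** On $\Omega=\mathbb C\setminus([0,a]\cup[b,\infty))$ the principal roots $\xi(z)=\sqrt{1-a/z}$ and $\zeta(z)=\sqrt{1-z/b}$ are analytic and have positive real parts. For $p\in P$, let $\chi_p=\xi$ if $p/a\le b/p$, and $\chi_p=\zeta$ otherwise. Define
$$\Phi(z)=\frac1{(1+\xi(z))^3(1+\zeta(z))^3}\prod_{p\in P}\left(\frac{\chi_p(-p)-\chi_p(z)}{\chi_p(-p)+\chi_p(z)}\right)^m.$$

Each fraction in the product has modulus at most one. For $z\in(a,b)$ we have $0<\xi(z),\zeta(z)<1$, and this fraction is at least
$$1-2/\chi_p(-p)\ge1-2\min\big(\sqrt{p/a},\sqrt{b/p}\big).$$
By (15), $\Phi\ge1/128$ on $(a,b)$.

On the cut $(0,a)$ the boundary values of $\xi$ are imaginary and $|1+\xi|^2=a/t$. Similarly, $|1+\zeta|^2=t/b$ on $(b,\infty)$. Hence the boundary values $\Phi_+$ from the upper half-plane satisfy
$$|\Phi_+(t)|\le(t/a)^{3/2}\ \text{ on }(0,a),\qquad|\Phi_+(t)|\le(b/t)^{3/2}\ \text{ on }(b,\infty).$$

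Let $R\in\mathcal R(P)$. The zeros of $\Phi$ cancel the poles of $R$. Thus $z^iR(z)\Phi(z)$ is analytic and bounded in $\Omega$, is $O(|z|^{-1/2})$ at infinity, and takes conjugate values at conjugate points. Cauchy's formula, with the contour collapsed onto the cuts, gives
$$z^iR(z)\Phi(z)=\frac1\pi\int_{(0,a)\cup(b,\infty)}\frac{t^iR(t)\,\mathrm{Im}\,\Phi_+(t)}{t-z}\,dt.$$
Therefore $\nu$ agrees on $P$ with the density which equals
$$\omega(t)=\frac{\mathrm{Im}\,\Phi_+(t)}\pi\int\frac{(t/z)^i}{(t-z)\Phi(z)}\,d\nu(z)$$
on the cuts and vanishes elsewhere. For $t<a$ we use $|t-z|\ge z/2$ and $t^i\le a^i$. For $t>b$ we use $|t-z|\ge t/2$ and $t^{i-1}\le b^{i-1}$. This gives the stated bound with the constant $256/\pi<100$, and also justifies the interchange of integrals. □

Put $\Gamma=12000(r+1)/(1-\varepsilon_0)$, take $s\ge1$, and let $\rho_j$ be given by (4). Define
$$u_j=\Gamma^{j+1}U(\rho_j)/\rho_j,\qquad w_j=\Gamma L(\rho_j)/\rho_j.$$
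A *state of level $j$* is determined by a number $l\ge1$ and consists of

$$h=\Gamma^{j+1}\rho_jl,\qquad a=l/u_j,\qquad b=w_jh,\qquad W=l^2\varphi_a+h^2\psi_b. \tag{17}$$

The sequence $\rho_j$ and the functions $U(\rho)/\rho$ and $L(\rho)/\rho$ are nondecreasing. Hence
$$\Gamma\le u_j\le h/l,\qquad u_j\ge\Gamma u_{j-1},\qquad w_j\ge w_{j-1}\ge\Gamma.$$
At level $0$ we have $h=\Gamma l$, $a=l/\Gamma$ and $b=\Gamma h$, independently of $s$.

A state of level $j-1$, marked by primes, is a *successor* of a state of level $j$ if $l'\ge\Gamma^2l$ and $h'\le h/\Gamma^2$. In that case $a'\ge4a$ and $b'\le b/4$.

**Lemma 6** *Let the interval $[a,b]$ of a state of level $j\ge1$ be free for $P$, and let $\mu\ge W$ be an integrable density. For every successor there is a density $\mu'$ which agrees with $\mu$ on $P$ and satisfies*
$$W'\le\mu'\le\mu+W'+W/2.$$

**Proof.** Let $\nu$ be the restriction of $W'$ to $(2a,b/2)$. By (16), $\langle\nu\rangle_i\le3(l'^2/a'^i+h'^2/b'^i)$, so
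$$\langle\nu\rangle_0\le6h'^2\le\frac{6h^2}{\Gamma^4},\qquad\langle\nu\rangle_1\le6h'\le\frac{6h}{\Gamma^2},\qquad\langle\nu\rangle_2\le6u_{j-1}^2\le\frac{6l^2}{\Gamma^2a^2}.$$
If $\varepsilon\rho_j\ge1$, then $ah=l^2$, and we apply Lemma 5 with $i=0$. If $\varepsilon\rho_j<1$, then $b=\Gamma h$, and we apply it with $i=1$. In both cases $|\omega|\le600W/\Gamma\le W/2$.

Set $\mu'=\mu+\nu-\omega$. Only the lower bound remains to be checked. On $(2a,b/2)$ we have $\mu'\ge\nu=W'$. Elsewhere $\mu'\ge W/2$. The ratio $W'/W$ equals $(u_{j-1}/u_j)^2(a/a')^{1/2}$ on $(0,2a]$ and $(h'/h)^2(b'/b)^{1/2}$ on $[b/2,\infty)$. Both values are at most $1/2$. □

For a finite positive measure $\mu$ define
$$D_\mu(R)=-\int(2R+xR^2)\,d\mu,\qquad v(\mu)=\sup\Big\{D_\mu(R):\int R^2d\mu\le1\Big\}.$$
Thus $v(\mu)$ is the value $v$ for problem (1) in $L^2(\mu)$, with $g=1$ and with $B$ the multiplication by $x$.

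**Lemma 7** *Consider a chain of at most $r+1$ successive states ending at level $0$, indexed by their levels, with all $b_j\le\kappa$. Let $[a_0,b_0]$ be free for $P$, and let the density $\mu$ satisfy*
$$W_0\le\mu\le W_0+2\sum_{j\ge1}W_j.$$
*Then there is a positive measure $\hat\mu$, supported on at most $m|P|+4$ points, which agrees with $\mu$ on $P$ and satisfies $v(\mu)<(1-\varepsilon)v(\hat\mu)$.*

**Proof.** We omit the index $0$ from $a,b,l,h$. Note that $l_j\le\Gamma^{-2j}l$.

(a) The density $\mu$ vanishes on $(2a,b/2)$. By (16), its mass on $(0,2a]$ is at most $6\sum_jl_j^2\le9l^2$. By (13), $1/x\le3/b_j$ on the support of $\psi_{b_j}$. Since $L(\rho)\ge\varepsilon\rho^2$, we obtain
$$E:=\int_{b/2}^\infty\frac{d\mu}x\le18\sum_j\frac{h_j}{w_j}\le\frac{18}\varepsilon\sum_j\Gamma^jl_j\le\frac{36l}\varepsilon.$$
Integrating the inequality $-2R-xR^2\le\lambda R^2+1/(x+\lambda)$ with $\lambda=3l$ gives

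$$v(\mu)\le E+6l\le42l/\varepsilon. \tag{18}$$

(b) Let $\nu$ be the point mass $h^2/100$ at $t=h$. Since $ah=l^2$, Lemma 5 with $i=0$ yields $|\omega|\le W_0$. So $\mu^*=\mu-\omega+\nu$ is positive and agrees with $\mu$ on $P$. Also $\mu-\omega\le2\sum_jW_j$.

Let $R_*$ equal $-1/(2h)$ at $t=h$, $-1/x$ on $[b/2,\infty)$, and zero elsewhere. Then
$$\int R_*^2\,d\mu^*\le\frac1{400}+54\sum_jw_j^{-2}\le1.$$
Using $x(h)\le2h$ and $\int_{b/2}^\infty(W_0/x)\,dt\le9h^2/b=9l$, we get
$$D_{\mu^*}(R_*)\ge\frac h{200}+E-9l\ge v(\mu)+\Big(\frac\Gamma{200}-15\Big)l.$$
By the choice of $\Gamma$ and by (18),
$$(1-\varepsilon)(\Gamma/200-15)\,l\ge45l>\varepsilon v(\mu).$$
Hence $(1-\varepsilon)D_{\mu^*}(R_*)>v(\mu)$.

(c) The Richter-Tchakaloff theorem [15, Theorem 1.24] states that, given a positive measure and a $k$-dimensional space of integrable functions, some positive measure supported on at most $k$ points gives these functions the same integrals. Apply it to $\mu^*$ and the span of $\mathcal R(P)$, $R_*$, $R_*^2$ and $xR_*^2$ to obtain $\hat\mu$. □

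We can now prove the main lower bound.

**Theorem 3** *Let $r\ge0$ and $0<\varepsilon_0<1$. There is $c=c(r,\varepsilon_0)>0$ such that $N_r\ge c\sqrt{\eta s_r}-1$ whenever $1\le\eta\le\kappa$ and $0<\varepsilon\le\varepsilon_0$.*

**Proof.** Consider a method which always finds an $\varepsilon$-step within $N$ operations. By adding idle requests at the end, we may assume that it requests exactly $r$ preconditioners. We work in dimension $n=m(r+1)+N+5$.

(a) *Answering the operations.* We maintain a list $P$ containing $\kappa$ and a nonzero integrable density $\mu\ge0$. When a shift $\sigma$ is requested, we first replace $\mu$ by a density which agrees with it on the current list. Then we append $p_\sigma/\eta$ or $\eta p_\sigma$ to $P$, which fixes the form (14) of the preconditioner. These choices are specified in (b). Each operation asks for $(H+pI)^{-1}z$ with some $p\in P$.

After operations with parameters $p_1,\dots,p_i$, let $\mathcal F$ be the space of real rational functions, bounded at infinity, whose denominators divide $(t+p_1)\cdots(t+p_i)$. Since $m=2N+1$, the functions $R$, $R\tilde R$ and $xR\tilde R$ belong to $\mathcal R(P)$ for all $R,\tilde R\in\mathcal F$. So the $L^2(\mu)$ inner product on $\mathcal F$ is unaffected by later changes of $\mu$. We maintain a linear isometry $J:\mathcal F\to\mathbb R^n$ and a subspace $Y\perp J\mathcal F$. Initially $\mathcal F$ consists of the constants, $Y=\{0\}$ and $g=J1$.

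Given a query $(p,z)$, write $z=JR+z_0$ with $z_0\perp J\mathcal F$, and add $z_0$ to $Y$. Enlarge $\mathcal F$ by the factor $t+p$, extend $J$ isometrically with range orthogonal to $Y$, and answer
$$J\big(R/(t+p)\big)+z_0/p.$$
Decompose the output in the same way, $d=JR+z_0$, and add this $z_0$ to $Y$ as well. Then $\dim Y\le N+1$.

Suppose that a positive measure $\hat\mu$, supported on at most $m(r+1)+4$ points, agrees with the final $\mu$ on the final $P$. Then $\mathcal F$ embeds isometrically in $L^2(\hat\mu)$, and $J$ extends to an isometry of $L^2(\hat\mu)$ into $Y^\perp$. Let $H$ act as multiplication by $t$ on the range of this isometry, and as zero on its orthogonal complement.

All our answers are exact for this $H$. The problem with $B=x(H)$ has $v=v(\hat\mu)$. If the output is feasible, then $\int R^2d\mu\le1$, and so

$$D(d)=D_{\hat\mu}(R)-\|z_0\|^2\le D_\mu(R)\le v(\mu). \tag{19}$$

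Thus the method fails whenever Lemma 7 applies to the final $\mu$ and $P$.

(b) *The case $s_r\ge2\Gamma^{r+2}$.* Use the states (17) with $s=s_r/2$, and put $S=s/\Gamma^{r+2}\ge1$. Suppose that

$$64m^2\le\eta S. \tag{20}$$

Start with $P=(\kappa)$, the state of level $r$ with $l=1$, and $\mu=W$. Since $s<s_r$, we have $sL(\rho_r)<K$. Hence
$$b=\Gamma^{r+2}L(\rho_r)\le K/S\le\kappa/(64m^2),$$
so $[a,b]$ is free for $P$.

Let the current state have level $j\ge1$, with $[a,b]$ free for $P$, and let $\sigma$ be requested. Consider two states of level $j-1$: an upper one with $h'=h/\Gamma^2$, and a lower one with $l'=\Gamma^2l$. Both are successors, because $(h/l)/(h'/l')\ge\Gamma s^2\ge\Gamma^4$. The left end of the interval of the upper state and the right end of the interval of the lower state are
$$a^+=\frac h{\Gamma^{2j+2}U(\rho_{j-1})},\qquad b^-=\Gamma^{j+3}L(\rho_{j-1})\,l.$$
By (4), $a^+/b^-=s^2/\Gamma^{2j+4}\ge S^2$.

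If $p_\sigma\le a^+/S$, choose the upper state and $p=p_\sigma/\eta$. Otherwise $p_\sigma\ge Sb^-$, and we choose the lower state and $p=\eta p_\sigma$. Replace $\mu$ according to Lemma 6 and then append $p$ to $P$. By (20), the new term in (15) is at most $1/(8m)$. Each old term is at least halved, because $a'\ge4a$ and $b'\le b/4$. So the new interval is free for the new list.

After $r$ requests we reach level $0$ with $W_0\le\mu\le W_0+\frac32\sum_{j\ge1}W_j$. Lemma 7 applies, and the method fails. Hence (20) is false, that is,
$$64m^2>\frac{\eta s_r}{2\Gamma^{r+2}}.$$

(c) *The case $s_r<2\Gamma^{r+2}$.* Carry out (a) with $\eta$ in place of $\kappa$, so that $I\preceq B\preceq\eta I$. Every request can now be answered by $C=(1+\sigma)I$, which gives no information. Keep $P=(\eta)$ and $\mu=W$ throughout, where $W$ belongs to the state of level $0$ with $l=1$. Here $b=\Gamma^2$, so Lemma 7 applies if $16m^2\Gamma^2\le\eta$. Consequently
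$$16m^2\Gamma^2>\eta>\frac{\eta s_r}{2\Gamma^{r+2}}.$$

Since $m=2N+1$, the assertion follows in both cases. □

The same construction determines the cost of the two shifts $\sigma=0$ and $\sigma=\lambda_k$.

**Theorem 4** *Let $r=1$, $1\le\eta\le\kappa$ and $0<\varepsilon\le\varepsilon_0<1$. Consider methods with at most $N$ operations whose shift is either $\sigma=0$ or $\sigma=\lambda_k$ for some $k\le N$. If such a method always finds an $\varepsilon$-step, then*
$$N\ge c(\kappa\eta)^{1/4}-1,$$
*where $c>0$ depends only on $\varepsilon_0$. For each of the two rules, $O((\kappa\eta)^{1/4}\log^2(2/\varepsilon))$ operations suffice.*

**Proof.** (a) For the upper bound, use both parts of Lemma 4 with $b=S=\sqrt K$. By (2), $\sigma\le\bar\lambda$. If $1+\bar\lambda\ge b$, the Krylov subspace resolves $\bar\lambda$. Otherwise $1\le(1+\bar\lambda)/(1+\sigma)\le S$, and the second subspace resolves it. Lemma 1 applies to their sum.

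(b) For the lower bound we may increase $\varepsilon$ and $\varepsilon_0$ so that $\varepsilon=\varepsilon_0\ge1/2$. Suppose that $64m^2\Gamma^3\le\sqrt{\kappa\eta}$. Take the state of level $0$ with $a=\max(1,64m^2/\eta)$. Then $b=\Gamma^3a\le\kappa/(64m^2)$, so $[a,b]$ is free for $P=(\kappa,1/\eta)$. Keep this list and $\mu=W$ throughout. For $\sigma=0$ we have $p_\sigma/\eta=1/\eta$. Thus Lemma 7 and part (a) of the preceding proof defeat every method with $\sigma=0$.

(c) Given a method with $\sigma=\lambda_k$, replace its request by $\sigma=0$, stop it after $N$ operations, and apply (b). In the resulting problem, each vector of $\mathcal K_k$, $k\le N$, has the form $JR$, where $R$ is a polynomial in $x$ of degree less than $k$. As in (19), each feasible vector of $\mathcal K_k$ satisfies $D\le v(\mu)<v/2$.

If $\lambda_k>0$, the $k$-th CG iterate would lie outside the trust region. The Steihaug-Toint point would then belong to $\mathcal K_k$, contrary to Theorem 1. Hence $\lambda_k=0$ for all $k\le N$. On this problem the original method coincides with the modified one, and so it fails too. □

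## 4 Comparison of methods

Theorems 2 and 3 together prove (6). In the cases of most interest, (5) can be solved explicitly.

**Corollary 5** *In the model of Section 1, let $r$ be fixed and $0<\varepsilon\le\varepsilon_0<1$.*

*(a) If $\varepsilon$ is fixed, then*
$$N_r+1=\Theta\Big(\sqrt\eta\,K^{3/(2(4^{r+1}-1))}\Big).$$

*(b) If $\varepsilon\le1/K$, then $N_r+1$ is of order $\sqrt\eta\,K^{1/(2^{r+2}-2)}$, up to a factor $O(\log^2(2/\varepsilon))$.*

*(c) Up to the same factor, $N_1+1$ is of order $\sqrt\eta\min((K/\varepsilon)^{1/10},K^{1/6})$.*

**Proof.** (a) Both $L(\rho)$ and $U(\rho)$ lie between $\varepsilon\rho^2$ and $\rho^2$. By induction, $\rho_j$ is of order $s^{2(4^j-1)/3}$. Hence $sL(\rho_r)$ is of order $s^{(4^{r+1}-1)/3}$.

(b) For $1\le s\le K^{1/(2^{r+1}-1)}$, induction gives $\rho_j=s^{2^{j+1}-2}$ and $\varepsilon\rho_j<1$ for all $j\le r$. So $sL(\rho_r)=s^{2^{r+1}-1}$ in this range.

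(c) Here $sL(\rho_1)=\max(s^3,\varepsilon s^5)$. □

Table 1 lists the optimal exponents $\gamma$ in the cost $\sqrt\eta\,K^\gamma$. Since one preconditioned linear solve costs about $\sqrt\eta$ operations, $K^\gamma$ is the price of the Euclidean constraint.

**Table 1:** Optimal exponents of $K=\kappa/\eta$, with logarithms of $1/\varepsilon$ omitted.

| Preconditioners | fixed $\varepsilon$ | $\varepsilon\le1/K$ |
|---|---|---|
| none | $1/2$ | $1/2$ |
| one, with $\sigma=0$ or $\sigma=\lambda_k$ | $1/4$ | $1/4$ |
| one, with a free shift | $1/10$ | $1/6$ |
| two, with free shifts | $1/42$ | $1/14$ |
| three, with free shifts | $1/170$ | $1/30$ |

The first row is the classical one. With $\eta=1$, the second row shows that the exponent $1/4$ of extended Krylov subspaces cannot be improved by any deterministic use of $B$ and $B^{-1}$. The third row shows that the same single factorization gives a smaller exponent when it is applied to a suitably shifted matrix.

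The two columns differ because of Lemma 2. At high accuracy, the test (9) halves the logarithmic length of the search interval. At fixed accuracy, the value of $f$ halves it once more. This is why powers of four replace powers of two.

## 5 Conclusion

For strictly convex models and any fixed number of black-box preconditioners, (6) gives the worst-case cost of a Euclidean trust-region step up to a squared logarithm of the accuracy. In particular, the design proposed in [11], an unpreconditioned Lanczos run followed by preconditioned iterations for a shifted matrix, can be made optimal in this sense among methods with one preconditioner. For this purpose the shift cannot be the Lanczos multiplier, but it can be read from the same tridiagonal matrix.

These are worst-case results in exact arithmetic. The constants have not been optimized, and we make no claim about running times on practical problems. The lower bounds concern deterministic methods which do not inspect the entries of $B$ or of its factors. By (14), they remain valid if products with $C$ are also allowed. They also hold for any larger class of problems, including classes with indefinite matrices, but the matching upper bound is proved only for $B\succ0$. The exact cost for indefinite models, the effect of randomization, and the correct power of $\log(1/\varepsilon)$ are not determined here.
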